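\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cls}{\mathcal{C}}
\newcommand{\Blk}{\mathcal{B}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Optimal Sample Complexity of Differentially Private Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many examples it takes to turn a differentially private weak learner into a differentially private strong learner. Suppose the weak learner uses $m$ examples and has edge $\gamma$. For target error $\alpha$ and privacy parameters $(\eps,\delta)$, with $\delta$ either zero or inverse polynomially small, the answer is
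\[
\Theta\left(\frac{m}{\alpha\eps}\min\Big\{N,\ \sqrt{N\ln(1/\delta)}\Big\}\right),
\qquad N=\frac{\ln(1/\alpha)}{\gamma^2}.
\]
The upper bound comes from composing $O(N)$ rounds of smooth boosting. Our main contribution is the lower bound, which holds for a finite concept class and against every private learner, whether or not it calls the weak learner. Without privacy, the optimal dependence on the edge is $1/\gamma$. Pure privacy therefore squares this overhead, and under approximate privacy the factor $\sqrt{\ln(1/\delta)}$ from the advanced composition theorem cannot be avoided.
\end{abstract}

\section{Introduction}

This paper is about private boosting: given a differentially private learner that is slightly better than random guessing, we want one that is both private and accurate. Boosting \citep{Schapire90,Freund95} is the standard way to amplify accuracy, and it has been part of the differential privacy toolkit since the work of \citet{DRV10}. It has been used to analyze the sample complexity of pure private learning \citep{BNS13a} and to learn large-margin halfspaces privately \citep{BCS20}.

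A booster needs about $N=\gamma^{-2}\ln(1/\alpha)$ rounds to go from edge $\gamma$ to error $\alpha$. Each round uses up some privacy, and the loss has to be paid for with more data. It is far from clear that this payment is necessary. The strong learner need not publish the intermediate hypotheses, and it need not work in rounds at all.

Indeed, without privacy, counting rounds gives the wrong answer. In the work closest to ours, \citet{BHKT24} study the \emph{overhead} of boosting, which is the ratio between the sample complexities of strong and weak learning. They note that for constant $\alpha$ the optimal overhead is $\Theta(1/\gamma)$, because a class that can be weakly learned from $m$ examples has VC dimension $O(m/\gamma)$. They also prove that it rises to $\tilde\Theta(1/\gamma^2)$ when the weak learner is only guaranteed to work on smooth distributions, and they name privacy as one of the reasons to study smooth boosting. Their lower bound does not settle the private case, since its weak learner is neither required to be private nor to work on all distributions. To our knowledge, no lower bound growing faster than $1/\gamma$ was known for private boosting, even under pure privacy.

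We find the optimal overhead up to a constant factor, in all parameters at once.
\begin{enumerate}
\item Under pure privacy it is $\Theta\big(\frac{\ln(1/\alpha)}{\gamma^2\alpha\eps}\big)$. The linear dependence on $1/\gamma$ that VC theory gives has no counterpart here.
\item Under approximate privacy it is the smaller of this quantity and $\Theta\big(\frac{\sqrt{\ln(1/\alpha)\ln(1/\delta)}}{\gamma\alpha\eps}\big)$.
\item The upper bounds are attained by an efficient black-box booster. The lower bounds hold for improper learners with unlimited running time and full knowledge of the class. So private boosting has no gap between its computational and statistical sample complexities.
\end{enumerate}
Table~\ref{tab:results} places these bounds next to the non-private ones.

\begin{table}[t]
\caption{Optimal overhead of boosting as a function of the edge $\gamma$, for constant $\alpha$ and $\eps$.}
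\label{tab:results}
\begin{center}
{\small
\begin{tabular}{|c|c|c|c|}
\hline
Weak learner & Strong learner & Overhead & Reference\\
\hline
not private & not private & $\Theta(1/\gamma)$ & \citet{BHKT24}\\
\hline
not private, smooth only & not private & $\tilde\Theta(1/\gamma^2)$ & \citet{BHKT24}\\
\hline
private & $(\eps,\delta)$-private & $\Theta(\min\{1/\gamma^2,\sqrt{\ln(1/\delta)}/\gamma\})$ & Theorem~\ref{thm:main}\\
\hline
private & $(\eps,0)$-private & $\Theta(1/\gamma^2)$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}}
\end{center}
\end{table}

Several earlier bounds look similar but answer other questions. \citet{LR22} measure the cost of boosting against the VC dimension of the weak hypotheses, rather than against the weak learner's sample size. Large-margin halfspaces need $\Omega(1/(\gamma^2\eps))$ examples under pure privacy \citep{NUZ20}. However, they shatter $\Omega(1/\gamma^2)$ points, so learning them with edge $\gamma$ already takes $\Omega(1/\gamma)$ examples. Advanced composition is known to be tight for worst-case mechanisms \citep{KOV15} and for releasing marginals \citep{SU16}. In those problems many answers must be released, whereas a strong learner may release any one accurate classifier.

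The algorithm behind our upper bound is essentially that of \citet{BCS20}, which builds on smooth boosting \citep{Servedio03,BHK09}. We combine it with a resampling lemma of \citet{KV18} so that it accepts an arbitrary private weak learner, and we include the short analysis.

The lower bound needs a new construction. Its concepts are unions of blocks of points, and a positive example is unusually informative: together with \emph{any} other positive example, it reveals its whole block. The idea that two points should determine a set that is expensive to describe is taken from the class of lines studied by \citet{FX15}. Here the two points may come from different blocks, which is what lets a weak learner work with far fewer examples than there are blocks. The danger is that information shared between blocks may be stable, and stable information can be released cheaply under approximate privacy \citep{BNS13b}. We therefore link the blocks through a quasirandom relation. We show that a private algorithm learns almost nothing about a block from which it has no examples, however many of the other blocks it sees. A packing argument \citep{HT10,BKN10} applied to a single block then gives the bound.

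\section{Setup and Assumptions}\label{sec:setup}

A concept class $\Cls$ is a set of functions from a domain $\X$ to $\{-1,1\}$. A distribution $D$ on labeled examples is \emph{realizable} if its labels are given by some member of $\Cls$. For a hypothesis $h:\X\to\{-1,1\}$, write
\[
\err_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y],\qquad \corr_D(h)=\E_{(x,y)\sim D}[y\,h(x)]=1-2\,\err_D(h).
\]
An algorithm $A$ is \emph{$(\eps,\delta)$-private} \citep{DMNS06} if
\[
\Pr[A(S)\in E]\le e^{\eps}\Pr[A(S')\in E]+\delta
\]
for every event $E$ and all sequences of labeled examples $S,S'$ that differ in one position. The sequences need not be realizable. The case $\delta=0$ is called pure privacy.

A \emph{private weak learner} with $m$ examples and edge $\gamma$ is a $(1,0)$-private algorithm $\WL$ such that, for every realizable $D$,
\begin{equation}\label{eq:weak}
\E_{S\sim D^m}\big[\err_D(\WL(S))\big]\le \tfrac12-\gamma .
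\end{equation}
A \emph{strong learner} with $n$ examples and error $\alpha$ is an algorithm that, for every realizable $D$, maps $S\sim D^n$ to a hypothesis of error at most $\alpha$ with probability at least $2/3$. Neither learner has to output a member of $\Cls$.

We can now state the main result, in which $\ln(1/0)=\infty$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Let $m\ge2$, $\gamma,\alpha\in(0,c]$, $\eps\in(0,1]$ and $0\le\delta\le(\alpha\eps\gamma/m)^2$. Put
\[
N=\frac{\ln(1/\alpha)}{\gamma^2},\qquad
n^*=\frac{m}{\alpha\eps}\min\Big\{N,\ \sqrt{N\ln(1/\delta)}\Big\}.
\]
Every class that has a private weak learner with $m$ examples and edge $\gamma$ has an $(\eps,\delta)$-private strong learner with error $\alpha$, which uses $O(n^*)$ examples and $O(N)$ calls to the weak learner. Conversely, there is a finite class that has such a weak learner, and for which every $(\eps,\delta)$-private strong learner with error $\alpha$ uses $\Omega(n^*)$ examples.
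\end{theorem}

Since $n^*\ge m/(\alpha\eps\gamma)$, the theorem covers every $\delta\le1/(n^*)^2$.

We use three standard facts about privacy.
\begin{itemize}
\item \emph{Group privacy.} If $A$ is $(\eps,\delta)$-private and $S,S'$ differ in at most $r$ positions, then iterating the definition gives
\begin{equation}\label{eq:group}
\Pr[A(S)\in E]\le e^{\eps r}\big(\Pr[A(S')\in E]+\delta/\eps\big).
\end{equation}
\item \emph{Composition} \citep{DRV10}. An adaptive sequence of $T$ algorithms, each $(\eps_1,\delta_1)$-private, is $(T\eps_1,T\delta_1)$-private. For every $\delta>0$ it is also $(\eps',T\delta_1+\delta)$-private, where
\begin{equation}\label{eq:advanced}
\eps'=\eps_1\sqrt{2T\ln(1/\delta)}+T\eps_1(e^{\eps_1}-1).
\end{equation}
\item \emph{Generalization} \citep[see][]{DFHPRR15}. If $A$ is $(\eps,\delta)$-private, $S\sim D^n$, and $\err_S$ denotes training error, then
\begin{equation}\label{eq:generalization}
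\E[\err_D(A(S))]\le e^{\eps}\,\E[\err_S(A(S))]+\delta .
\end{equation}
This follows by swapping a fresh test example into a random position of $S$.
\end{itemize}

\subsection{Handling Weighted Samples}

A booster reweights its sample, while the weak learner above expects independent examples. We simply draw them from the weighted sample. The next lemma, a version of one due to \citet{KV18}, bounds the resulting privacy loss.

\begin{lemma}\label{lem:resample}
Let $\WL$ be $(\eps_0,\delta_0)$-private on $m$ examples, with $\eps_0\le1$. If $P$ and $P'$ are at total variation distance at most $\tau$, then for every event $E$,
\[
\Pr_{S\sim P^m}[\WL(S)\in E]\le e^{2\eps_0m\tau}\Big(\Pr_{S\sim (P')^m}[\WL(S)\in E]+m\tau\delta_0\Big).
\]
\end{lemma}
\begin{proof}
Change the distribution of one position at a time. For the position being changed, let $f(z)$ be the probability of $E$ given that it holds the example $z$. Privacy gives $\sup f\le e^{\eps_0}\inf f+\delta_0$. Since $e^{\eps_0}-1\le2\eps_0$,
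\[
\E_Pf-\E_{P'}f\le\tau(\sup f-\inf f)\le 2\eps_0\tau\,\E_{P'}f+\tau\delta_0 .
\]
Applying this $m$ times proves the claim.
\end{proof}

\subsection{Discussion of the Weak Learning Assumption}

Condition \eqref{eq:weak} asks for an edge on average. Another common definition asks for
\begin{equation}\label{eq:weak-conf}
\Pr_{S\sim D^m}\big[\err_D(\WL(S))\le\tfrac12-\gamma\big]\ge\tfrac23 .
\end{equation}
The choice makes no difference once the weak learner has enough examples to recognize an edge of $\gamma$. The following is proved in Appendix~\ref{app:confidence}.

\begin{lemma}\label{lem:confidence}
For $m\ge1/\gamma^2$, both parts of Theorem~\ref{thm:main} remain true, with other absolute constants, when \eqref{eq:weak} is replaced by \eqref{eq:weak-conf}.
\end{lemma}

Requiring the weak learner to be purely private only strengthens the lower bound. The upper bound also accepts approximately private weak learners, as we explain at the end of the next section.

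\section{An Optimal Algorithm}\label{sec:upper}

Algorithm~\ref{alg:boost} uses exponential weights, capped so that no example has probability more than $1/(\kappa n)$. The normalizer $\lambda_t$ exists and is unique, because the sum of the weights increases continuously and strictly with $\lambda_t$ until it reaches $n$. It can be found by sorting.

\begin{algorithm}[ht]
\caption{Smooth boosting with resampling}
\label{alg:boost}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} examples $(x_j,y_j)_{j=1}^n$, density $\kappa\in(0,1)$, number of rounds $T$.
\STATE Set $\eta=\sqrt{2\ln(1/\kappa)/T}$ and $s^0_j=0$ for all $j$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Set $w^t_j=\min\{1,\lambda_te^{-\eta s_j^{t-1}}\}$, with $\lambda_t>0$ chosen so that $\sum_jw_j^t=\kappa n$.
\STATE Draw $m$ examples independently from $p^t=w^t/(\kappa n)$, and run $\WL$ on them to get $h_t$.
\STATE Set $z_j^t=y_jh_t(x_j)$ and $s_j^t=s_j^{t-1}+z_j^t$ for all $j$.
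\ENDFOR
\STATE Output the majority vote of $h_1,\ldots,h_T$, breaking ties in favor of $1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:training}
If the input is realizable and $T\ge2\gamma^{-2}\ln(1/\kappa)$, the expected training error of Algorithm~\ref{alg:boost} is at most $2\kappa$.
\end{lemma}
\begin{proof}
Let $u$ be the uniform distribution on $[n]$, and let $\mathcal P$ be the set of distributions on $[n]$ with all entries at most $1/(\kappa n)$. Define the potential
\[
\Phi(s)=\min_{p\in\mathcal P}\Big\{p\cdot s+\tfrac1\eta\KL(p\,\|\,u)\Big\}.
\]
By the KKT conditions, the minimizer for $s^{t-1}$ is $p^t$. First-order optimality then gives, for every $p\in\mathcal P$,
\[
p\cdot s^{t-1}+\tfrac1\eta\KL(p\,\|\,u)\ge\Phi(s^{t-1})+\tfrac1\eta\KL(p\,\|\,p^t).
\]
By Pinsker's inequality,
\[
p\cdot z^t+\tfrac1\eta\KL(p\,\|\,p^t)\ge p^t\cdot z^t-\|p-p^t\|_1+\tfrac1{2\eta}\|p-p^t\|_1^2\ge p^t\cdot z^t-\tfrac\eta2 .
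\]
Hence $\Phi(s^t)\ge\Phi(s^{t-1})+p^t\cdot z^t-\eta/2$, and $\Phi(s^0)=0$.

Suppose that at least $\kappa n$ examples have $s_j^T\le0$. The uniform distribution on them lies in $\mathcal P$ and shows that $\Phi(s^T)\le\ln(1/\kappa)/\eta$. Therefore
\[
\sum_{t=1}^Tp^t\cdot z^t\le\frac{\ln(1/\kappa)}\eta+\frac{\eta T}2=\sqrt{2T\ln(1/\kappa)}\le\gamma T .
\]
Each term on the left lies in $[-1,1]$, and by \eqref{eq:weak} its conditional expectation is at least $2\gamma$. By the Azuma--Hoeffding inequality, this event has probability at most $e^{-\gamma^2T/2}\le\kappa$. Outside it, the training error is below $\kappa$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1)$, $\eps\in(0,1]$ and $0\le\delta\le\alpha/20$. Set $\kappa=\alpha/20$ and $T=\lceil2\gamma^{-2}\ln(1/\kappa)\rceil$. If
\[
n\ge\frac{6m}{\kappa\eps}\min\Big\{T,\sqrt{T\ln(1/\delta)}\Big\},
\]
then Algorithm~\ref{alg:boost} is an $(\eps,\delta)$-private strong learner with error $\alpha$.
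\end{theorem}
\begin{proof}
Fix $h_1,\ldots,h_{t-1}$ and two inputs that differ only in position $j$. Let their weights in round $t$ be $w,w'$, with normalizers $\lambda\le\lambda'$. For $l\ne j$ the value $s_l^{t-1}$ is the same in both inputs, so $w_l\le w'_l$. The two weighted distributions on labeled examples thus have common mass at least $\sum_{l\ne j}w_l/(\kappa n)\ge1-1/(\kappa n)$. By Lemma~\ref{lem:resample}, each round is $(\eps_1,0)$-private with $\eps_1=2m/(\kappa n)$.

If the minimum in the statement is $T$, then $T\eps_1\le\eps$. Otherwise $\eps_1\le\eps/(3\sqrt{T\ln(1/\delta)})$, and the quantity in \eqref{eq:advanced} is at most $\sqrt2\,\eps/3+2\eps^2/9\le\eps$. In both cases the algorithm is $(\eps,\delta)$-private.

By Lemma~\ref{lem:training} and \eqref{eq:generalization}, the expected error is at most $2e\kappa+\delta<\alpha/3$. Markov's inequality finishes the proof.
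\end{proof}

This is the first part of Theorem~\ref{thm:main}. If the weak learner is only $(1,\delta_0)$-private, Lemma~\ref{lem:resample} makes each round $(\eps_1,2\delta_0)$-private. The booster is then $(\eps,\delta+2T\delta_0)$-private, and its accuracy guarantee is unchanged as long as $\delta+2T\delta_0\le\alpha/20$.

\section{A Matching Lower Bound}\label{sec:lower}

This section proves the second part of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For parameters as in Theorem~\ref{thm:main}, there is a finite class that has a private weak learner with $m$ examples and edge $\gamma$, and for which every $(\eps,\delta)$-private strong learner with error $\alpha$ needs $\Omega(n^*)$ examples.
\end{theorem}

The positive set of each concept will consist of $M$ blocks of $k$ points. A weak learner can decode about $m$ blocks and privately gain an edge of about $1/\sqrt k$ on each, for a total edge of about $m/(M\sqrt k)$. A strong learner has to convey about $k\ln(1/\alpha)$ bits on most blocks. When this is at most $\ln(1/\delta)$, we show that it needs about $k\ln(1/\alpha)/\eps$ examples from the block itself. Giving the positive points total mass about $\alpha$ leads to a bound of order $Mk\ln(1/\alpha)/(\alpha\eps)$, and it remains to choose $k$ and $M$.

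\subsection{The Concept Class}

Fix positive integers $k,M,n_0$ and a number $\alpha\in(0,1/64)$, and let
\[
\beta=4(64\alpha)^{k/2}.
\]
The construction has one more parameter, $L$, which is chosen last. Throughout, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$ at a rate depending only on $k,M,n_0$ and $\alpha$.

We identify a vector $B\in[L]^k$ with the set $\{(i,B(i)):i\in[k]\}\subseteq[k]\times[L]$ and call it a \emph{block}. We need a sparse family of blocks, few of which lie mostly inside any given small set. A random family works; see Appendix~\ref{app:blocks}.

\begin{lemma}\label{lem:blocks}
There are integers $d$ and $\Delta$, depending only on $k$ and $\alpha$, with the following property. For all large $L$ there are an indexed family $\Blk$ of between $L$ and $dL$ blocks and a coloring $\chi:\Blk\to[\Delta]$ such that:
\begin{enumerate}
\item[(i)] two different members of $\Blk$ share at most one point;
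\item[(ii)] two different members that share a point have different colors;
\item[(iii)] for every $H\subseteq[k]\times[L]$ with $|H|\le16\alpha kL$, at most a $\beta$ fraction of the members $B$ satisfy $|B\cap H|\ge k/2$.
\end{enumerate}
\end{lemma}

The domain is $\X=[M]\times[k]\times[L]$. We call $\{a\}\times[k]\times[L]$ \emph{slot} $a$, and we write $B^{(a)}=\{a\}\times B$ for the copy of the block $B$ in that slot.

Let $\phi$ assign a color $\phi(x,x')\in[\Delta]$ to each ordered pair of points from different slots. For slots $a\ne b$ and $B,B'\in\Blk$, set $W_{ab}(B,B')=1$ if
\[
\phi(x,x')=\chi(B)\quad\text{and}\quad\phi(x',x)=\chi(B')\qquad\text{for all }x\in B^{(a)},\ x'\in B'^{(b)},
\]
and set $W_{ab}(B,B')=0$ otherwise. Let $\theta=\Delta^{-2k^2}$. This number is tiny, but it does not depend on $L$.

\begin{lemma}\label{lem:quasi}
For all large $L$ there is a choice of $\phi$ such that, for all $a\ne b$ and all $f,g:\Blk\to[0,1]$,
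\begin{equation}\label{eq:quasi}
\Big|\E\big[(W_{ab}(B,B')-\theta)\,f(B)\,g(B')\big]\Big|\le L^{-1/4},
\end{equation}
where $B$ and $B'$ are independent and uniform in $\Blk$.
\end{lemma}
\begin{proof}
Choose the values of $\phi$ independently and uniformly, so that each $W_{ab}(B,B')$ has mean $\theta$. By bilinearity it suffices to treat $f$ and $g$ with values in $\{0,1\}$. The sum $\sum_{B,B'}W_{ab}(B,B')f(B)g(B')$ depends on $2k^2L^2$ values of $\phi$. By (ii), a point lies in at most $\Delta$ members of $\Blk$, so changing one value changes the sum by at most $\Delta^2$. By McDiarmid's inequality, the sum is farther than $L^{7/4}$ from its mean with probability at most $2\exp(-L^{3/2}/(k^2\Delta^4))$. There are at most $M^24^{dL}$ choices of $(a,b,f,g)$, so a union bound succeeds for large $L$. Dividing by $|\Blk|^2\ge L^2$ gives \eqref{eq:quasi}.
\end{proof}

Fix such a $\phi$. For a tuple $\omega=(B_1,\ldots,B_M)\in\Blk^M$ and a set $J$ of unordered pairs of slots, let
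\[
W_J(\omega)=\prod_{\{a,b\}\in J}W_{ab}(B_a,B_b).
\]
Suppose $\{a,b\}\in J$ and put $J'=J\setminus\{\{a,b\}\}$. Once the blocks other than $B_a$ and $B_b$ are fixed, $W_{J'}$ has the form $f(B_a)g(B_b)$ with $f,g\in\{0,1\}$. So \eqref{eq:quasi} gives $\E W_J=\theta\,\E W_{J'}+o(1)$ for uniform $\omega$, and by induction
\begin{equation}\label{eq:count}
\E W_J=\theta^{|J|}+o(1).
\end{equation}
This is the usual counting argument for quasirandom graphs \citep{CGW89}.

Call $\omega$ \emph{admissible} if $W_{ab}(B_a,B_b)=1$ for all $a\ne b$. By \eqref{eq:count}, admissible tuples exist for large $L$. The class $\Cls$ has one concept for each admissible $\omega$, equal to $1$ on $\bigcup_aB_a^{(a)}$ and to $-1$ elsewhere.

\begin{lemma}\label{lem:decode}
There is a function $R$ that maps each pair $(x,x')\in\X^2$ to a set of at most $k$ points in the slot of $x$, with the following properties. First, $R(x,x)=\{x\}$. Second, if $x\ne x'$ are both positive under an admissible $\omega$ and $x$ is in slot $a$, then $R(x,x')=B_a^{(a)}$.
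\end{lemma}
\begin{proof}
We need only check that in the second case $B_a$ is determined by $(x,x')$. If $x'$ is also in slot $a$, then by (i) only one member of $\Blk$ contains both points. Otherwise $\chi(B_a)=\phi(x,x')$, and by (ii) only one member of that color contains $x$. On all remaining pairs set $R(x,x')=\{x\}$.
\end{proof}

\subsection{A Private Weak Learner}

Algorithm~\ref{alg:weak} decodes blocks from disjoint pairs of examples. It then outputs a random function that is slightly tilted toward them, as in the locally private mechanism of \citet{DJW13}. We use the convention $\sgn(0)=0$. Since $\sgn$ is odd, the expression in line~\ref{line:tilt} is a probability density.

\begin{algorithm}[ht]
\caption{Weak learner for $\Cls$}
\label{alg:weak}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} examples $(x_j,y_j)_{j=1}^m$.
\STATE With probability $1/2$, stop and output a constant hypothesis, which equals $y_1$ with probability $2/3$ and $-y_1$ otherwise.\label{line:constant}
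\FOR{$j=1$ {\bfseries to} $\lfloor m/2\rfloor$}
\STATE If $y_{2j-1}=y_{2j}=1$, propose the set $R(x_{2j-1},x_{2j})$ for the slot of $x_{2j-1}$.
\ENDFOR
\FOR{$a=1$ {\bfseries to} $M$}
\STATE Let $R_a$ be the earliest of the largest proposals for slot $a$, or $\emptyset$ if there are none.
\STATE Independently of the other slots, draw the restriction of $h$ to slot $a$ with density $1+\frac15\sgn\big(\sum_{x\in R_a}h(x)\big)$ relative to a uniformly random $\{-1,1\}$-valued function.\label{line:tilt}
\ENDFOR
\STATE Output $h$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weak}
If $2\le m\le M$, Algorithm~\ref{alg:weak} is a private weak learner for $\Cls$ with edge at least $c_0m/(M\sqrt k)$, where $c_0=2^{-27}$.
\end{lemma}
\begin{proof}
Changing one example changes the output probabilities of line~\ref{line:constant} by a factor of at most $2$. In the other branch it affects one pair, and therefore at most two of the sets $R_a$. Every density lies in $[4/5,6/5]$, so output probabilities change by a factor of at most $(3/2)^2<e$. The algorithm is thus $(1,0)$-private.

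Fix a realizable $D$, and let $p$ be the mass of its positive examples. The constant hypothesis of line~\ref{line:constant} has expected correlation $(2p-1)^2/3$.

For the other branch, condition on the sets $R_a$. They contain only positive points. A point outside all of them has $\E h(x)=0$. For $x\in R_a$, symmetry and Khintchine's inequality give
\[
\E h(x)=\frac1{5|R_a|}\,\E\Big|\sum_{x'\in R_a}\sigma_{x'}\Big|\ge\frac1{5\sqrt{3k}},
\]
where the $\sigma_{x'}$ are independent uniform signs. Writing $Y=D(\bigcup_aR_a)$, we obtain
\begin{equation}\label{eq:coverage-edge}
\E[\corr_D(h)\mid R_1,\ldots,R_M]\ge\frac Y{5\sqrt{3k}} .
\end{equation}
In particular, both branches have nonnegative expected correlation. If $p<1/4$, the constant branch alone gives edge at least $1/48$. If $p\ge1/4$, we claim that
\begin{equation}\label{eq:coverage}
\Pr\big[Y\ge2^{-13}m/M\big]\ge2^{-8}.
\end{equation}

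Suppose first that some positive point $x$ has mass at least $p/2$. With probability at least $1/64$, the first pair is $(x,x)$. The set chosen for the slot of $x$ is then either $\{x\}$ or the whole block through $x$. Hence $Y\ge1/8$, which proves \eqref{eq:coverage} in this case.

Suppose now that there is no such point. Call a block of the target \emph{heavy} if its mass is at least $p/(2M)$. The heavy blocks have total mass at least $p/2$. Reveal the $r=\lfloor m/2\rfloor$ pairs in order. While the heavy blocks proposed so far have mass below $p/4$, the next pair proposes a new one with probability at least $(p/4)(p/2)\ge1/128$: it suffices that its first point lies in a new heavy block and that its second point is a different positive point. So $Y$ stochastically dominates $\min\{1/16,U/(8M)\}$, where $U$ is binomial with parameters $r$ and $1/128$. Since $U\le r$ and $\E U=r/128$, we have $U\ge r/256$ with probability at least $1/256$. As $r\ge m/3$, this proves \eqref{eq:coverage}.

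The second branch is taken with probability $1/2$, and the edge is half the expected correlation. By \eqref{eq:coverage-edge} and \eqref{eq:coverage}, the edge is at least $2^{-23}m/(5\sqrt{3k}\,M)\ge c_0m/(M\sqrt k)$.
\end{proof}

\subsection{The Cost of Strong Learning}

Say that a hypothesis $h$ \emph{captures} the block $B$ in slot $a$ if $h=1$ on at least half of $B^{(a)}$, and $h=1$ on at most a $16\alpha$ fraction of slot $a$. By Lemma~\ref{lem:blocks}(iii), a fixed $h$ captures at most a $\beta$ fraction of $\Blk$ in any given slot.

The blocks of an admissible tuple are strongly dependent, and a non-private algorithm can use the other blocks to test whether a point might belong to $B_a$. The next lemma is the heart of the proof. It says that a private algorithm gains almost nothing from this dependence.

\begin{lemma}\label{lem:missing}
Let $A$ be $(\eps,\delta)$-private on $n\le n_0$ examples, with $0<\eps\le1$, and fix a slot $a$. Let $S'(\omega)$ be a sequence of $n$ examples, defined for every $\omega\in\Blk^M$. Suppose that it does not depend on $B_a$, and that for each $b\ne a$, changing $B_b$ changes at most $n_b\le n$ of its positions. Then for a uniformly random admissible $\omega$,
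\[
\Pr\big[A(S'(\omega))\text{ captures }B_a\text{ in slot }a\big]\le\beta+\frac\delta\eps\sum_{b\ne a}e^{\eps n_b}+o(1).
\]
\end{lemma}
\begin{proof}
Let $K_\omega(h)$ be the probability that $A(S'(\omega))=h$, and let $G(h,B)$ be the indicator that $h$ captures $B$ in slot $a$. Define
\[
F(\omega)=\sum_hK_\omega(h)\,G(h,B_a).
\]
For a set $J$ of pairs of slots, write $\E_J$ for expectation over a uniform $\omega$ conditioned on $W_J(\omega)=1$. We must bound $\E_JF$ when $J$ contains all pairs. We remove the pairs containing $a$ one at a time. Specifically, we show that if $\{a,b\}\in J$ and $J'=J\setminus\{\{a,b\}\}$, then
\begin{equation}\label{eq:hybrid}
\E_JF\le\E_{J'}F+\frac\delta\eps e^{\eps n_b}+o(1).
\end{equation}

Let $K^\circ_\omega$ be the distribution $K_\omega$ with $B_b$ replaced by a fixed member of $\Blk$. It depends on neither $B_a$ nor $B_b$. Put
\[
\tilde K_\omega(h)=\min\{K_\omega(h),\,e^{\eps n_b}K^\circ_\omega(h)\},\qquad
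\tilde F(\omega)=\sum_h\tilde K_\omega(h)\,G(h,B_a).
\]
Applying \eqref{eq:group} to the set of $h$ with $K_\omega(h)>\tilde K_\omega(h)$ shows that, for every $\omega$,
\begin{equation}\label{eq:truncate}
0\le F(\omega)-\tilde F(\omega)\le\frac\delta\eps e^{\eps n_b}.
\end{equation}
Now fix all blocks except $B_a$ and $B_b$, and write
\[
\tilde F(\omega)=e^{\eps n_b}\sum_{h:\,K^\circ_\omega(h)>0}K^\circ_\omega(h)\cdot G(h,B_a)\cdot\frac{\tilde K_\omega(h)}{e^{\eps n_b}K_\omega^\circ(h)} .
\]
The last factor lies in $[0,1]$ and does not depend on $B_a$. Recall that $W_{J'}$ is also a function of $B_a$ times a function of $B_b$. Hence $\tilde FW_{J'}$ is $e^{\eps n_b}$ times a convex combination of products $f(B_a)g(B_b)$ with $f,g\in[0,1]$. Applying \eqref{eq:quasi} and averaging over the fixed blocks gives, for uniform $\omega\in\Blk^M$,
\[
\big|\E[\tilde FW_J]-\theta\,\E[\tilde FW_{J'}]\big|\le e^{n_0}L^{-1/4}=o(1).
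\]
Since $0\le\tilde F\le1$ and $\theta$ does not depend on $L$, equation \eqref{eq:count} now yields
\[
\E_J\tilde F=\frac{\E[\tilde FW_J]}{\E W_J}=\frac{\E[\tilde FW_{J'}]}{\E W_{J'}}+o(1)=\E_{J'}\tilde F+o(1).
\]
Together with \eqref{eq:truncate}, this proves \eqref{eq:hybrid}. Note that \eqref{eq:truncate} holds pointwise, so the term containing $\delta$ is never divided by $\theta$.

After $M-1$ steps, no remaining pair contains $a$. Then $B_a$ is uniform in $\Blk$ and independent of the other blocks, and hence of the output of $A$. By Lemma~\ref{lem:blocks}(iii), the expectation of $F$ is then at most $\beta$.
\end{proof}

A strong learner must capture most blocks. By Lemma~\ref{lem:missing} it can only do so by using their own examples, and group privacy limits how much those can contribute.

\begin{lemma}\label{lem:strong}
For all large enough $L$, the following holds. If $\Cls$ has an $(\eps,\delta)$-private strong learner with error $\alpha$ and $n\le n_0$ examples, where $0<\eps\le1$, then
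\begin{equation}\label{eq:strong}
\exp\Big(\frac{96\,\alpha\eps n}M\Big)\cdot\Big(\beta+\frac{M\delta}\eps\Big)\ge\frac15 .
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the learner, and draw an admissible $\omega$ uniformly. The distribution $D_\omega$ picks a uniformly random positive point with probability $16\alpha$, and a uniformly random point of $\X$ otherwise. Labels are given by $\omega$.

Suppose $\err_{D_\omega}(h)\le\alpha$. Then $h$ misses at most $1/16$ of the positive points, so it misses more than half of the block in at most $M/8$ slots. The positive points form a $1/L$ fraction of $\X$, so $h=1$ on at most a fraction $\alpha/(1-16\alpha)+1/L\le2\alpha$ of $\X$. This fraction therefore exceeds $16\alpha$ in at most $M/8$ slots. Thus $h$ captures $B_a$ in at least three quarters of the slots $a$. Since $A$ succeeds with probability $2/3$, there is a fixed slot $a$ in which its output captures $B_a$ with probability at least $1/2$, over $\omega$, the sample and the coins of $A$.

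We next separate the randomness of the sample from $\omega$. Independently for each of the $n$ positions, with probability $16\alpha$ mark it as \emph{planted} and give it a uniform pair $(b,i)\in[M]\times[k]$. Otherwise give it a uniform point $x\in\X$. Let $\xi$ denote all of these choices. The sequence $S(\xi,\omega)$ has the example $((b,i,B_b(i)),1)$ in each planted position and $(x,-1)$ in each other position. It equals a sample from $D_\omega^n$ unless one of the points $x$ is positive, which has probability at most $n/L=o(1)$.

Let $n_b$ be the number of positions planted in slot $b$. It is binomial with mean $\mu=16\alpha n/M$, so
\[
\Pr[n_a>4\mu]\le\tfrac14,\qquad \E e^{\eps n_b}\le\exp\big(\mu(e^\eps-1)\big)\le e^{2\eps\mu}.
\]
Obtain $S'(\xi,\omega)$ from $S(\xi,\omega)$ by replacing the examples planted in slot $a$ with a fixed example. Applying \eqref{eq:group} for each $(\xi,\omega)$ with $n_a\le4\mu$, we get
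\[
\tfrac14-o(1)\le\Pr\big[A(S)\text{ captures }B_a,\ n_a\le4\mu\big]
\le e^{4\eps\mu}\Big(\Pr\big[A(S')\text{ captures }B_a\big]+\frac\delta\eps\Big).
\]
For each fixed $\xi$, the sequence $S'$ satisfies the hypotheses of Lemma~\ref{lem:missing}. Averaging the conclusion of that lemma over $\xi$ gives
\[
\Pr\big[A(S')\text{ captures }B_a\big]\le\beta+(M-1)\frac\delta\eps e^{2\eps\mu}+o(1).
\]
Since $e^{4\eps\mu}\le e^{4n_0}$, the last two displays imply $\frac14-o(1)\le e^{6\eps\mu}(\beta+M\delta/\eps)$. The $o(1)$ term does not depend on $A$, $\eps$ or $\delta$, so \eqref{eq:strong} holds for all large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the constant $c$ of Theorem~\ref{thm:main} to be at most $\min\{c_0,320^{-4}\}$, and set
\[
k=\Big\lfloor\min\Big\{\frac{c_0^2}{\gamma^2},\ \frac{\ln(1/\delta)}{\ln(1/\alpha)}\Big\}\Big\rfloor,\qquad
M=\Big\lfloor\frac{c_0m}{\gamma\sqrt k}\Big\rfloor,\qquad
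n_0=\Big\lceil\frac{Mk\ln(1/\alpha)}{\alpha\eps}\Big\rceil .
\]
We have $k\ge1$ because $\gamma\le c_0$ and $\delta\le\alpha$, and we have $M\ge m$ because $\sqrt k\le c_0/\gamma$. Build $\Cls$ with $L$ large enough for Lemma~\ref{lem:strong}. By Lemma~\ref{lem:weak}, it has a private weak learner with $m$ examples and edge at least $c_0m/(M\sqrt k)\ge\gamma$.

Since $\alpha\le320^{-4}$,
\[
5\beta=20\cdot8^k\alpha^{k/2}\le\tfrac12\alpha^{k/4}.
\]
Since $M\le m/\gamma$, $\sqrt\delta\le\alpha\eps\gamma/m$ and $\delta\le\alpha^k$,
\[
\frac{5M\delta}\eps\le5\alpha\sqrt\delta\le\tfrac12\alpha^{k/4}.
\]
For a private strong learner with $n\le n_0$ examples, \eqref{eq:strong} therefore gives $\exp(96\alpha\eps n/M)\ge\alpha^{-k/4}$. So whether or not $n\le n_0$,
\[
n\ge\frac{Mk\ln(1/\alpha)}{384\,\alpha\eps}
\ge\frac{c_0}{768}\cdot\frac m{\alpha\eps}\cdot\frac{\sqrt k\,\ln(1/\alpha)}\gamma .
\]
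Finally, the choice of $k$ gives
\[
\frac{\sqrt k\,\ln(1/\alpha)}\gamma\ge\frac1{\sqrt2}\min\Big\{c_0N,\ \sqrt{N\ln(1/\delta)}\Big\},
\]
and hence $n=\Omega(n^*)$.
\end{proof}

Our class comes from the probabilistic method, and its weak learner is economical only in its use of examples. We do not know whether an explicit class with a polynomial-time private weak learner attains the same bound. The optimal overhead for $\delta$ of order $1/n$ and above also remains open.

\begin{thebibliography}{99}

\bibitem[Barak et~al.(2009)]{BHK09}
B.~Barak, M.~Hardt, and S.~Kale.
\newblock The uniform hardcore lemma via approximate Bregman projections.
\newblock In \emph{SODA}, 2009.

\bibitem[Beimel et~al.(2010)]{BKN10}
A.~Beimel, S.~P. Kasiviswanathan, and K.~Nissim.
\newblock Bounds on the sample complexity for private learning and private data release.
\newblock In \emph{TCC}, 2010.

\bibitem[Beimel et~al.(2013a)]{BNS13a}
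A.~Beimel, K.~Nissim, and U.~Stemmer.
\newblock Characterizing the sample complexity of private learners.
\newblock In \emph{ITCS}, 2013.

\bibitem[Beimel et~al.(2013b)]{BNS13b}
A.~Beimel, K.~Nissim, and U.~Stemmer.
\newblock Private learning and sanitization: Pure vs.\ approximate differential privacy.
\newblock In \emph{APPROX-RANDOM}, 2013.

\bibitem[Blanc et~al.(2024)]{BHKT24}
G.~Blanc, A.~Hayderi, C.~Koch, and L.-Y. Tan.
\newblock The sample complexity of smooth boosting and the tightness of the hardcore theorem.
\newblock In \emph{FOCS}, 2024. arXiv:2409.11597.

\bibitem[Bun et~al.(2020)]{BCS20}
M.~Bun, M.~L. Carmosino, and J.~Sorrell.
\newblock Efficient, noise-tolerant, and private learning via boosting.
\newblock In \emph{COLT}, 2020.

\bibitem[Chung et~al.(1989)]{CGW89}
F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson.
\newblock Quasi-random graphs.
\newblock \emph{Combinatorica}, 9(4):345--362, 1989.

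\bibitem[Duchi et~al.(2013)]{DJW13}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
\newblock Local privacy and statistical minimax rates.
\newblock In \emph{FOCS}, 2013.

\bibitem[Dwork et~al.(2006)]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
\newblock In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2010)]{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
\newblock Boosting and differential privacy.
\newblock In \emph{FOCS}, 2010.

\bibitem[Dwork et~al.(2015)]{DFHPRR15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
\newblock Preserving statistical validity in adaptive data analysis.
\newblock In \emph{STOC}, 2015.

\bibitem[Feldman and Xiao(2015)]{FX15}
V.~Feldman and D.~Xiao.
\newblock Sample complexity bounds on differentially private learning via communication complexity.
\newblock \emph{SIAM Journal on Computing}, 44(6):1740--1764, 2015.

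\bibitem[Freund(1995)]{Freund95}
Y.~Freund.
\newblock Boosting a weak learning algorithm by majority.
\newblock \emph{Information and Computation}, 121(2):256--285, 1995.

\bibitem[Hardt and Talwar(2010)]{HT10}
M.~Hardt and K.~Talwar.
\newblock On the geometry of differential privacy.
\newblock In \emph{STOC}, 2010.

\bibitem[Kairouz et~al.(2015)]{KOV15}
P.~Kairouz, S.~Oh, and P.~Viswanath.
\newblock The composition theorem for differential privacy.
\newblock In \emph{ICML}, 2015.

\bibitem[Karwa and Vadhan(2018)]{KV18}
V.~Karwa and S.~Vadhan.
\newblock Finite sample differentially private confidence intervals.
\newblock In \emph{ITCS}, 2018.

\bibitem[Larsen and Ritzert(2022)]{LR22}
K.~G. Larsen and M.~Ritzert.
\newblock Optimal weak to strong learning.
\newblock In \emph{NeurIPS}, 2022.

\bibitem[Nguyen et~al.(2020)]{NUZ20}
H.~L. Nguyen, J.~Ullman, and L.~Zakynthinou.
\newblock Efficient private algorithms for learning large-margin halfspaces.
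\newblock In \emph{ALT}, 2020.

\bibitem[Schapire(1990)]{Schapire90}
R.~E. Schapire.
\newblock The strength of weak learnability.
\newblock \emph{Machine Learning}, 5(2):197--227, 1990.

\bibitem[Servedio(2003)]{Servedio03}
R.~A. Servedio.
\newblock Smooth boosting and learning with malicious noise.
\newblock \emph{Journal of Machine Learning Research}, 4:633--648, 2003.

\bibitem[Steinke and Ullman(2016)]{SU16}
T.~Steinke and J.~Ullman.
\newblock Between pure and approximate differential privacy.
\newblock \emph{Journal of Privacy and Confidentiality}, 7(2), 2016.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:confidence}}\label{app:confidence}

\begin{proof}
For a fixed hypothesis $h$ and $r$ fresh examples, let $V=\sum_jy_jh(x_j)+\zeta$, where $\zeta$ is Laplace noise of scale $2$. Releasing $V$ is $(1,0)$-private. Its mean is $r\,\corr_D(h)$ and its variance is at most $r+8\le9r$. In both constructions below, each example is read by only one $(1,0)$-private step, so the whole algorithm is $(1,0)$-private.

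\emph{Upper bound.} Suppose $\WL$ satisfies \eqref{eq:weak-conf}. Run it to get $h$, compute $V$ with $r=\lceil9/\gamma^2\rceil$, and output $\sgn(V)\,h$. Given $h$, the expectation of $\sgn(V)$ is an odd and nondecreasing function of $\corr_D(h)$. So the conditional expected correlation of the output is never negative. If $\corr_D(h)\ge2\gamma$, Chebyshev's inequality gives $\E[\sgn(V)\mid h]\ge1/2$. The expected correlation is therefore at least $2\gamma/3$. Thus \eqref{eq:weak} holds with edge $\gamma/3$ and $m+r=O(m)$ examples, and Theorem~\ref{thm:upper} applies.

\emph{Lower bound.} Let $C$ be a large absolute constant. Take the class of Theorem~\ref{thm:lower} for the parameters $m'=\lfloor m/C\rfloor$ and $\gamma'=C\gamma$. These satisfy the hypotheses of that theorem once $\gamma$ is below a small enough constant, and they change $n^*$ by only a constant factor. It remains to build a learner with $m$ examples that satisfies \eqref{eq:weak-conf}.

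A \emph{trial} produces two candidates: the output of Algorithm~\ref{alg:weak} on $m'$ examples, and a uniformly random function. We claim that with probability at least $2^{-10}$, one of them has correlation at least $\gamma'/8$. Let $p$ be the positive mass of $D$, and let $\nu^2=\sum_xD(x)^2$.
\begin{itemize}
\item If $p<1/4$, the constant $-1$ has correlation at least $1/2$, and Algorithm~\ref{alg:weak} outputs it with probability at least $1/6$.
\item If $\nu>\gamma'/4$, consider the correlation $Z$ of the random function. It is symmetric, with $\E Z^2=\nu^2$ and $\E Z^4\le3\nu^4$. By the Paley--Zygmund inequality, $Z\ge\nu/2$ with probability at least $3/32$.
\item If $p\ge1/4$ and $\nu\le\gamma'/4$, we use \eqref{eq:coverage-edge} and \eqref{eq:coverage}. With probability at least $2^{-9}$, Algorithm~\ref{alg:weak} takes its second branch and chooses sets $R_a$ for which the conditional mean of $\corr_D(h)$ is at least $c_0m'/(M\sqrt k)\ge\gamma'$. The slots are conditionally independent and their densities are at most $6/5$, so the conditional variance is at most $\frac65\nu^2$. By Chebyshev's inequality, $\corr_D(h)\ge\gamma'/2$ with conditional probability at least $0.7$.
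\end{itemize}
This proves the claim.

Run $2^{11}$ trials on disjoint examples. With probability at least $5/6$, some candidate has correlation at least $\gamma'/8$. Estimate the correlation of each candidate by $V/r$, using a separate batch of $r=O(1/\gamma'^2)$ examples for each. By Chebyshev's inequality and a union bound, all estimates are accurate to within $\gamma'/32$ with probability at least $5/6$. Output the candidate with the largest estimate. With probability at least $2/3$, its correlation is at least $\gamma'/16$, which is at least $2\gamma$ for $C\ge32$. The number of examples used is $O(m/C+1/(C\gamma)^2)$, with an implied constant that does not depend on $C$. Since $m\ge1/\gamma^2$, this is at most $m$ for large $C$.
\end{proof}

\section{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

\begin{proof}
Let $q=(64\alpha)^{k/2}$ and $d=\lceil2k/q^2\rceil$. Draw $dL$ blocks independently and uniformly from $[L]^k$.

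Fix $H$ with $|H|\le16\alpha kL$, and let $p_i$ be the fraction of $\{i\}\times[L]$ that lies in $H$. The $p_i$ have average at most $16\alpha$. For a uniform block $B$ and $\lambda=1/(16\alpha)$, the inequality of arithmetic and geometric means gives
\[
\E\lambda^{|B\cap H|}=\prod_{i=1}^k\big(1+(\lambda-1)p_i\big)\le2^k .
\]
Hence $\Pr[|B\cap H|\ge k/2]\le2^k\lambda^{-k/2}=q$. By Hoeffding's inequality, more than a $2q$ fraction of the drawn blocks have this property with probability at most $\exp(-2q^2dL)\le e^{-4kL}$. There are at most $2^{kL}$ sets $H$. So with probability $1-o(1)$, the fraction is at most $2q$ for all of them.

Call a drawn block \emph{bad} if it meets more than $8kd$ of the others, or if it shares two points with one of them. A block meets at most $kd$ others in expectation, so the first event has probability at most $1/8$. The second has probability at most $k^2d/L$, which is at most $1/8$ for large $L$. By Markov's inequality, with probability at least $1/2$, at most half of the blocks are bad.

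Fix an outcome with both properties, and let $\Blk$ consist of the blocks that are not bad. Then $L\le dL/2\le|\Blk|\le dL$, property (i) holds, and property (iii) holds with $4q=\beta$. Each member meets at most $8kd$ others, so a greedy coloring with $\Delta=8kd+1$ colors gives (ii).
\end{proof}

\end{document}
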